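\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}

\newcommand{\st}[1]{\medskip\noindent{\bf #1}}
\newcommand{\pf}{\smallskip\noindent{\bf Proof.} }
\newcommand{\eop}{\par\rightline{$\Box$}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\left[\!\left[#1\right]\!\right]}

\title{\LARGE\bf Time discretization of Markov controls acting on the noise: how regular must the control be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a Markov control entering a nondegenerate diffusion coefficient has a strong solution, to which its time discretizations could converge. For a scalar control acting with full rank in dimension $d\ge3$, and a regular modulus of continuity $\omega$, the Yamada--Watanabe condition $\int_0 r\omega(r)^{-2}dr=\infty$ turns out to be exact. If it fails, then for an open dense set of controls with modulus $\omega$ there is no strong solution and no sequence of discretizations converges in probability. For $d=2$ the same holds in every H\"older class of exponent below one. For planar driftless equations with unit covariance and a noise direction that turns with the state, we also obtain necessary conditions on arbitrary Borel, time dependent controls. They give, for each $\beta<1$, a model with control set $[-1,1]$ and $\beta$-H\"older dependence on the control, in which all Markov controls with strong solutions have average reward $0$, while a discretized Markov control attains the optimal value $2/\pi$.
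\end{abstract}

\section{INTRODUCTION}

Let $U=[-1,1]$ be the set of control parameters and let $W$ be a finite dimensional Brownian motion. Let $b$ and $\sigma$ be bounded continuous functions on $R^d\times U$, Lipschitz in the first variable. A Markov control is a Borel map $u:R^d\to U$; in Section 3 it may also depend on time. Its closed loop equation is
\begin{equation}\label{cl}
X_t=x+\int_0^t b(X_s,u(X_s))ds+\int_0^t\sigma(X_s,u(X_s))dW_s .
\end{equation}
A solution is {\it strong} if it is adapted to the completed filtration of $W$. The discretization with step $h$ reads the state at the times $nh$ and holds the control in between:
\begin{equation}\label{sh}
dX^{(h)}_t=b(X^{(h)}_t,u(X^{(h)}_{nh}))dt+\sigma(X^{(h)}_t,u(X^{(h)}_{nh}))dW_t,\qquad nh\le t<(n+1)h,
\end{equation}
with $X_0^{(h)}=x$. This process is always well defined and adapted to $W$. Convergence of processes in probability will mean uniform convergence on $[0,T]$ in probability. For a bounded reward $c$ and $\alpha<0$ the {\it average reward} and {\it risk sensitive} functionals are
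\[
J_x(u)=\liminf_{t\to\infty}\frac1t E\int_0^tc(X_s,u(X_s))ds,\qquad
I^\alpha_x(u)=\liminf_{t\to\infty}\frac1{\alpha t}\ln Ee^{\alpha\int_0^tc(X_s,u(X_s))ds}.
\]
Their discrete versions $J^h_x$ and $I_x^{\alpha,h}$ are obtained by taking $t=nh$ and replacing the integral by $h\sum_{i<n}c(X^{(h)}_{ih},u(X^{(h)}_{ih}))$.

Stettner \cite{St} gives conditions under which $J^h_x(u)\to J_x(u)$ and $I^{\alpha,h}_x(u)\to I^\alpha_x(u)$, and under which the limits are stable with respect to pointwise convergence of controls. He starts from a given continuous time process for each Borel $u$. In his main example $\sigma$ is nondegenerate and uncontrolled, so every Borel $u$ has a strong solution. We ask what remains of this picture when the control enters $\sigma$. For the models below the answer is that nondegeneracy ceases to help, and essentially one full derivative is needed.

In Section 2 we assume that $b,\sigma$ are Lipschitz and that $\sigma$ and $\partial_a\sigma$ have uniformly full rank. We consider controls with a regular modulus of continuity $\omega$. For $d\ge3$ we prove a dichotomy (Theorem 1). If $\int_0r\omega(r)^{-2}dr=\infty$, then (\ref{sh}) converges in probability for all such controls; this half is classical. Otherwise an open dense set of them has no strong solution. For $d=2$ the second alternative holds for $\omega(r)=r^\beta$ with any $\beta<1$. In particular $dX=s(X)dW$, with a scalar $\beta$-H\"older function $1\le s\le3$, can have no strong solution in any dimension $d\ge2$.

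In Section 3 we assume nothing about the regularity of the control, but restrict the model to a class of planar equations. We show that a strong solution forces the coefficient to be Lipschitz up to a power of the logarithm, in an averaged sense, at almost every point and along a sequence of scales. It also forces a global rigidity property (Theorem 2). As a consequence, with an interval as control set and $\sigma$ H\"older in the control with any exponent below one, it can happen that only open loop Markov controls have strong solutions (Corollary 2). Time discretization then achieves long run rewards that no Markov control with a strong solution can approach.

The sufficient condition on $\omega$ is due to Yamada and Watanabe \cite{YW,WY}. The multidimensional examples of nonuniqueness in \cite{WY,Sw} are degenerate. For nondegenerate equations Barlow \cite{Ba} showed that H\"older exponents below $1/2$ do not suffice in dimension one, where $1/2$ does. Le Jan and Raimond \cite{LR} obtained equations without strong solutions for exponents up to one, using isotropic fields built from infinitely many Brownian motions. There the distance between two solutions is itself a diffusion. Theorem 1 combines their mechanism, the escape of this distance from zero, with an averaging argument in the spirit of \cite{Ba}. Averaging is needed because the increments of a scalar control vanish for many pairs of points. We do not know of an earlier result giving the exact threshold for nondegenerate equations with finite dimensional noise. Sufficient conditions of Sobolev type, which also ask for one derivative, are in \cite{CJ,BK}; the latter paper recalls the Krylov--Zvonkin counterexample. Prokaj \cite{Pr} showed that dependence on time can restore strong solvability of Tanaka's equation, which is why we allow it in Section 3. Nearly optimal Markov controls with strong solutions are constructed in Chapter 5 of \cite{Kr}, in particular for nondegenerate diffusions with convex $U$ and coefficients Lipschitz in the control; see also \cite{PY}. Corollary 2 shows that Lipschitz cannot be replaced there by H\"older. Testing strong solvability by a small perturbation of the noise is an idea of Tsirelson \cite{Ts}.

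\section{Continuous Markov controls}

In this section we assume

\medskip\noindent
(ND) {\it $b$ and $\sigma$ are bounded and Lipschitz in $(x,a)$, the derivative $\partial_a\sigma$ exists and is uniformly continuous, and $\sigma\sigma^T\ge\kappa I$, $\partial_a\sigma(\partial_a\sigma)^T\ge\kappa I$ for some $\kappa>0$.}

\medskip\noindent
(Mod) {\it $\omega:(0,1]\to(0,1]$, $\omega(1)=1$, and the functions $L(r):=r/\omega(r)$ and, for some $\gamma>0$, $\omega(r)/r^\gamma$ are nondecreasing.}

\st{Example 1.} (ND) holds for $b=0$ and $\sigma(x,a)=(2+a)I$. (Mod) holds for $r^\beta$ with $0<\beta\le1$. It also admits moduli comparable to $r\ln^p(1/r)$ near zero, for every $p\ge0$.

\medskip
Let ${\cal U}_\omega$ be the set of Markov controls for which
\[
\|u\|_\omega=\sup|u|+\sup_{0<|x-y|\le1}\frac{|u(x)-u(y)|}{\omega(|x-y|)}
\]
is finite, with the topology of this norm. The Yamada--Watanabe condition is

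\medskip\noindent
(YW) {\it $\int_0^1r\,\omega(r)^{-2}dr=\infty$.}

\medskip\noindent
If it fails, then $L(r)\to0$ as $r\to0$, and $\sum_iL(K^{-i})^2<\infty$ for each $K>1$. We call $u\in{\cal U}_\omega$ {\it rough} if there is $c>0$ such that for all sufficiently small $z\ne0$ and all $x$
\begin{equation}\label{rough}
\int_{B(x,L(|z|))}|u(y+z)-u(y)|dy\ge c\,\omega(|z|)L(|z|)^d .
\end{equation}
In the proofs $c$ and $C$ denote positive constants which may change from line to line.

\st{Lemma 1.} {\it If (Mod) holds and (YW) fails, then the rough controls form an open dense subset of ${\cal U}_\omega$.}

\pf Openness is clear. For density it suffices to approximate $u$ with $\sup|u|<1$. The function $L$ is continuous, so we can choose $r_0=1$ and $r_k$ with $L(r_k)=2^{-k}$. Put $\omega_k=\omega(r_k)=2^kr_k$. By (Mod), $r_{k+1}\le r_k/2$ and $\omega_{k+1}\le2^{-\gamma}\omega_k$.

Divide $R^d$ into cubes $Q$ of side $l_k=2^{-k}/(4\sqrt d)$, and note that $r_k/l_k=4\sqrt d\,\omega_k$. Fix $\phi\in C_c^\infty((0,1)^d)$ with $\int\phi^2=1$, and let $\phi_Q$ be $\phi$ composed with the natural map of $Q$ onto $(0,1)^d$. For $1\le j\le d$ define
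\[
\Lambda_{kjQ}(v)=l_k^{-d}\int v(y)\phi_Q(y)e^{-iy_j/r_k}dy,\qquad
g(y)=\sum_{k,j,Q}s_{kjQ}\,\omega_k\,\phi_Q(y)\cos(y_j/r_k),
\]
where $s_{kjQ}=\pm1$ is the sign of ${\rm Re}\,\Lambda_{kjQ}(u)$. The part of $g$ with index $k$ is bounded by $C\omega_k$ and has Lipschitz constant at most $C2^k$. For $r_{k+1}<r\le r_k$ the increments of $g$ over distance $r$ are thus at most $C(2^kr+\omega_{k+1})\le C\omega(r)$. Hence $\|g\|_\omega\le C$.

Write the cosines in $\Lambda_{kjQ}(g)$ as sums of exponentials. One term does not oscillate and equals $s_{kjQ}\omega_k/2$. Every other term with index $k'$ has frequency at least $1/(2r_{k\vee k'})$, and its amplitude varies on the scale $l_{k\vee k'}$. Two integrations by parts bound the total contribution of index $k'$ by $C\omega_{k'}\omega_{k\vee k'}^2$. So $\Lambda_{kjQ}(g)=s_{kjQ}\omega_k/2+O(\omega_k^2)$. For small $\eta>0$ the function $v=u+\eta g$ belongs to ${\cal U}_\omega$, and $|\Lambda_{kjQ}(v)|\ge\eta\omega_k/4$ for all large $k$.

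Let $r_{k+1}<|z|\le r_k$ and choose $j$ with $|z_j|\ge|z|/\sqrt d$. With $H=v\,(\phi_Q(\cdot-z)-\phi_Q)$ we have
\[
\Lambda_{kjQ}(v(\cdot+z)-v)=(e^{iz_j/r_k}-1)\Lambda_{kjQ}(v)+e^{iz_j/r_k}l_k^{-d}\int H(y)e^{-iy_j/r_k}dy .
\]
The first term has modulus at least $c\eta2^k|z|$. A shift by $\pi r_ke_j$ changes the sign of the exponential. Hence the second term is at most
\[
l_k^{-d}\int|H(y+\pi r_ke_j)-H(y)|dy\le C\frac{|z|}{l_k}\Big(\omega_k+\frac{r_k}{l_k}\Big)\le C\omega_k2^k|z| ,
\]
which is negligible for large $k$. Finally $2^{-k-1}\le L(|z|)\le2^{-k}$, so $2^k|z|\ge\omega(|z|)/2$, and each ball of radius $L(|z|)$ contains a cube $Q$. Thus $v$ is rough.
\eop

Fix now a rough $u$ and suppose that (YW) fails. Put $\bar b(x)=b(x,u(x))$, $\bar\sigma(x)=\sigma(x,u(x))$ and $D(x)=\partial_a\sigma(x,u(x))$. Since $r=o(\omega(r))$, we have, uniformly in $x$ as $z\to0$,
\begin{equation}\label{exp}
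\bar\sigma(x+z)-\bar\sigma(x)=(u(x+z)-u(x))D(x)+o(\omega(|z|)),\qquad
|\bar b(x+z)-\bar b(x)|\le C\omega(|z|).
\end{equation}
Equation (\ref{cl}) has a weak solution which is unique in law \cite{SV}. We use the following occupation estimate of Krylov--Safonov type (see \cite{FS} and Section V.8 of \cite{Bs}). For each $c_0>0$ there are $c_1,T_0>0$ such that for $l\le1$ and closed sets $G$
\begin{equation}\label{ks}
|G\cap B(x,l)|\ge c_0l^d\quad\Longrightarrow\quad E_x\int_0^{T_0l^2}1_G(X_s)ds\ge c_1l^2 .
\end{equation}
The cited statements concern smooth coefficients, no drift, and the time spent in $G$ before leaving a larger ball. The form (\ref{ks}) follows by scaling, the uniform second moment bound on the exit time, Girsanov's theorem and mollification of the coefficients.

By a {\it pair} we mean two weak solutions $X,X'$ of the closed loop equation, with the same filtration and the same $W$. Pairs exist for all initial points, because the coefficients are bounded and continuous. We write $Z=X'-X$.

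\st{Lemma 2.} {\it Let $q=1/3$ if $d\ge3$ and $q=2/3$ if $d=2$. For every sufficiently large $K$ there is $C_K$ with the following property for all sufficiently small $r$. For any pair with $|Z_0|=r$, the exit time $\tau$ of $Z$ from ${\cal N}=\{r/K<|z|<Kr\}$ satisfies
\[
E\tau\le C_KL(r)^2,\qquad P\{|Z_\tau|=r/K\}\le q .
\]}

\pf Write $\omega=\omega(r)$ and $L=L(r)$. Constants may depend on $K$ and $u$. We prove the first bound for any $Z_0=z\in{\cal N}$. On ${\cal N}$ the numbers $\omega(|z|)$ and $L(|z|)$ are comparable to $\omega$ and $L$. By (\ref{rough}) and $\|u\|_\omega<\infty$, for a small $c_2$ the closed set
\[
G_z=\{y:|u(y+z)-u(y)|\ge c_2\omega\}
\]
fills a fixed fraction of each ball of radius $L(|z|)$. By (\ref{ks}) there is $t_0=CL^2$ such that $E\int_0^{t_0}1_{G_z}(X_s)ds\ge ct_0$.

Choose $\eta<1/(2K)$ with $\|u\|_\omega\eta^\gamma\le c_2/2$, and let $\zeta$ be the exit time of $Z$ from $B(z,\eta r)$. If $s<\zeta$ and $X_s\in G_z$, then $|u(X'_s)-u(X_s)|\ge c_2\omega/2$. By (\ref{exp}) the trace $\langle Z\rangle$ of the quadratic variation then grows at rate at least $c\omega^2$. The drift of $Z$ up to time $\zeta\wedge t_0$ is at most $C\omega t_0=CrL\le\eta r/2$. Hence $S=E\langle Z\rangle_{\zeta\wedge t_0}$ satisfies
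\[
S\ge c\omega^2t_0\,(c-P\{\zeta<t_0\}),\qquad P\{\zeta<t_0\}\le4S/(\eta r)^2 .
\]
Since $\omega^2t_0=Cr^2$, these inequalities give $S\ge cr^2$.

Divide time into blocks of length $t_0$. Let $\nu$ be the number of those among the first $n$ blocks which begin before $\tau$. Let $\tau'$ be the minimum of $\nu t_0$ and the exit time of $Z$ from $B(0,2Kr)$. Apply the bound on $S$ conditionally in each block, and then It\^o's formula to $|Z|^2$. This gives
\[
cr^2E\nu\le E\langle Z\rangle_{\tau'}\le4K^2r^2+Cr\omega t_0E\nu .
\]
As $r\omega t_0=o(r^2)$, we obtain $E\nu\le C$, and so $E\tau\le CL^2$. The bound holds for all pairs starting in ${\cal N}$. Therefore also $E\tau^2\le CL^4$.

Now let $|Z_0|=r$ and $M=D(X_0)D(X_0)^T$. Put $H(z)=(|M^{-1/2}z|/r)^{2-d}$ if $d\ge3$, and $H(z)=\ln(|M^{-1/2}z|/r)$ if $d=2$. Then ${\rm tr}(M\nabla^2H)=0$. By (\ref{exp}) the drift of $H(Z_s)$ before $\tau$ is bounded in absolute value by
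\[
CL^{-1}+CL^{-2}\big(o(1)+|D(X_s)-D(X_0)|\big).
\]
The function $D$ is bounded and uniformly continuous, and $\sup_{s\le\tau}|X_s-X_0|\to0$ in probability. The moment bounds on $\tau$ thus give $EH(Z_\tau)=H(Z_0)+o(1)$ as $r\to0$, uniformly over pairs. It follows that the probability of exit at radius $r/K$ is at most $C'K^{2-d}+o(1)$ if $d\ge3$, and at most $1/2+C'/\ln K+o(1)$ if $d=2$. Here $C'$ depends only on the bounds for the eigenvalues of $M$, and not on $K$.
\eop

\st{Theorem 1.} {\it Assume (ND) and (Mod).

(a) Under (YW) each $u\in{\cal U}_\omega$ has a unique strong solution $X$, and $X^{(h)}\to X$ in probability.

(b) Suppose that $d\ge3$ and (YW) fails, or that $d=2$ and $\omega(r)\ge r^\beta$ for some $\beta<1$. Then the following holds for all rough $u$, hence on an open dense subset of ${\cal U}_\omega$. For every $x$ and $T>0$, equation (\ref{cl}) has no strong solution on $[0,T]$, and no sequence $X^{(h_n)}$ with $h_n\to0$ converges in probability.}

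\pf (a) This is classical \cite{YW,WY}. Put $\omega(r)=r$ for $r>1$. For a pair with $Z_0=0$ the drift of $|Z|^2$ is at most $C\omega(|Z|)^2$. So the concave functions $F_n(y)=\int_0^y(\omega(\sqrt s)^2+1/n)^{-1}ds$ satisfy $EF_n(|Z_t|^2)\le Ct$. By (YW), $F_n(y)\uparrow\infty$ for $y>0$, and hence $Z=0$. The triples $(X^{(h)},X^{(h')},W)$ are tight, and their limits as $h,h'\to0$ are pairs with $Z_0=0$. Lemma 1.1 of \cite{GK} now gives convergence in probability, and the limit is a strong solution.

(b) Take $K\ge4$ as in Lemma 2, with $K^{2-2\beta}\ge4$ if $d=2$. Put
\[
t_i=C_KL(K^{-i})^2,\qquad \Delta_k=\frac1{1-q}\sum_{i\ge k}\Big(\frac q{1-q}\Big)^{i-k}t_i .
\]
If $d\ge3$, then $\Delta_k\le3t_k$. If $d=2$, then $t_i\le C_K4^{-i}$. In both cases $\sum_k\Delta_k<\infty$. Fix $k_0$ so large that Lemma 2 applies to $r\le K^{-k_0}$ and $\sum_{k>k_0}\Delta_k\le T/2$.

We say that $Z$ is at level $k$ if $|Z|=K^{-k}$. For $n>k_0$ start with $X_0=x$ and $Z_0$ at level $n$. From each level run a pair until $Z$ reaches a neighbouring level. Whenever level $n+1$ is reached, displace $X'$ to $X+KZ$, which returns $Z$ to level $n$. After the first time $\tau_n$ at level $k_0$, continue with a pair and make no more displacements. The pieces are joined using a measurable selection of solutions of the martingale problem (Chapter 12 of \cite{SV}). Each step decreases the level with conditional probability at least $1/3$, so level $k_0$ is reached after finitely many steps.

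Let $\Phi(k)=\sum_{k_0<j\le k}\Delta_j$. A step from level $k$ has conditional mean duration at most $t_k$. It changes $\Phi$ in conditional mean by at most $q\Delta_{k+1}-(1-q)\Delta_k=-t_k$. Displacements only decrease $\Phi$. Therefore $E\tau_n\le\Phi(n)\le T/2$.

Since $q\le2/3$, the quantity $2^{-k}$ does not decrease in mean during a step. It is bounded by one, and each displacement raises it by $2^{-n-1}$. So the expected number of displacements is at most $2^{n+1}$. Their expected total length is at most $2^{n+1}K^{-n}$, which tends to zero.

By tightness and continuity of the coefficients, a subsequence converges in law to a pair with $X_0=X'_0=x$ and $P\{\sup_{t\le T}|Z_t|\ge K^{-k_0}\}\ge1/2$. Thus pathwise uniqueness fails on $[0,T]$. By Cherny's theorem \cite{Ch}, uniqueness in law together with the existence of a strong solution implies pathwise uniqueness. Hence there is no strong solution. A limit in probability of $X^{(h_n)}$ would be one, since $u$ is continuous.
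\eop

For $d\ge3$ and moduli comparable to $r\ln^p(1/r)$, the threshold is therefore $p=1/2$. Pathwise stability with respect to the control fails as well.

\st{Corollary 1.} {\it In the setting of Theorem 1(b) let $u$ be rough. Let $u_n\to u$ pointwise, where the Markov controls $u_n$ have strong solutions $X^n$ starting from $x$. Then no subsequence of $X^n$ converges in probability.}

\pf By Krylov's estimate (Chapter 2 of \cite{Kr}) and dominated convergence, $E\int_0^T|u_n-u|(X^n_s)ds\to0$. A limit in probability would therefore be a strong solution for $u$.
\eop

\section{Arbitrary Borel Markov controls}

Theorem 1 concerns controls which oscillate everywhere and in all directions. A general Borel control need not do so, and two solutions can then align themselves so that they use nearly the same action. We treat such controls for the planar equations
\begin{equation}\label{pl}
dX^j_t=\theta_t(X_t)\cdot dW^j_t,\qquad j=1,2,\qquad X_0=x .
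\end{equation}
Here $W^1,W^2$ are independent Brownian motions in $R^k$, and $\theta_t(x)$ is a unit vector in $R^k$, Borel in $(t,x)$. Every solution is a planar Brownian motion. We assume that the direction of the noise turns with the state:

\medskip\noindent
(Turn) {\it $\theta_t(x)\cdot\theta_t(y)\ge0$ for all $t,x,y$, and for some $\kappa>0$ we have $|\theta_t(x)-\theta_t(y)|\ge\kappa|x-y|$ whenever $|x-y|\le1$.}

\st{Example 2.} Let $\varphi$ be a continuous map of $U$ into a Euclidean unit sphere. For every Borel control $u_t(x)$, condition (Turn) holds for
\[
\theta_t(x)=6^{-1/2}\big(\sqrt3,\ \cos x_1,\ \sin x_1,\ \cos x_2,\ \sin x_2,\ \varphi(u_t(x))\big).
\]

Assume (Turn), and suppose until the end of the proof of Theorem 2 that (\ref{pl}) has a strong solution $X={\cal S}(W)$ on $[0,T]$. For $\delta\in(0,1)$ and an independent copy $\widetilde W$ of $W$ put
\[
X'={\cal S}\big((1-\delta)W+\sqrt{2\delta-\delta^2}\,\widetilde W\big).
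\]
The Ornstein--Uhlenbeck semigroup is strongly continuous in $L^2$, so
\begin{equation}\label{stab}
E|X'_s-X_s|^2\to0\qquad\mbox{as }\delta\to0 .
\end{equation}
Moreover $d\langle X,X'\rangle_s=\rho'_sI\,ds$, where $\rho'_s=(1-\delta)\theta_s(X_s)\cdot\theta_s(X'_s)\in[0,1-\delta]$. We add a third process $X''$ such that, {\it given the path $X$}, the processes $X'$ and $X''$ are independent and identically distributed. Define $\rho''$ accordingly and put
\[
Z'=X'-X,\quad Z''=X''-X,\quad V=X'-X'',\quad \eps'=1-\rho',\quad\eps=1-\rho'\rho'' .
\]
Fix $t_0\in(0,T)$. Below, $\lesssim$ denotes an inequality up to a constant depending only on $\kappa,k,t_0,T$. In particular the constant does not depend on $\delta$. For small $r>0$ put
\[
\lambda=\ln\frac1r,\qquad{\cal A}=\{r/2\le|Z'|\le2r,\ r/2\le|Z''|\le2r\},\qquad q_\ell(v)=\frac{\ell^2}{(\ell^2+|v|^2)^2}.
\]

\st{Lemma 3.} {\it In their joint filtration $X,X',X''$ are Brownian motions, and $d\langle X',X''\rangle_s=\rho'_s\rho''_sI\,ds$. For $0<l\le1/2$ and $0<\ell\le2r$,
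\begin{equation}\label{clock}
E\int_0^T\eps'1_{\{|Z'|\le l\}}ds+E\int_0^T\eps1_{\{|V|\le l\}}ds\lesssim l^2\ln\frac1l,
\end{equation}
\begin{equation}\label{green}
E\int_0^T1_{\cal A}\,\eps\,q_\ell(V)ds\lesssim\lambda,\qquad E\int_0^T1_{\cal A}\,q_\ell(V)ds\lesssim\lambda r^{-2}.
\end{equation}}

\pf Let $\xi'$ and $\xi''$ be bounded functions of $(X,X')$ and $(X,X'')$, respectively, up to time $s$. Since $X$ is a Brownian motion in the filtration of $(X,X'')$, the variable $E[\xi''|X]$ depends only on $X$ up to time $s$. For a martingale $M$ of the filtration of $(X,X')$ and $t>s$ we get
\[
E[(M_t-M_s)\xi'\xi'']=E\big[(M_t-M_s)\xi'E[\xi''|X]\big]=0 .
\]
So $M$ is a martingale of the joint filtration, and the same holds with $X'$ and $X''$ exchanged. Write $dX'=\rho'dX+(1-\rho'^2)^{1/2}dB'$, where $B'$ is a Brownian motion independent of $X$, and define $B''$ likewise. Then $X,B',B''$ are independent, which gives the formula for the bracket.

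Thus $d\langle Z'\rangle=2\eps'I\,ds$ and $d\langle V\rangle=2\eps I\,ds$. All three correlations lie in $[1-\eps,1]$. Hence the bracket of $Z'$ or $Z''$ with any of our processes has density $O(\eps)$. The function $\ln(1+|v|^2/l^2)$ has Laplacian $4q_l$, which is at least $l^{-2}$ for $|v|\le l$. It\^o's formula and Jensen's inequality give (\ref{clock}).

Let $\Theta(z',z'')\in[0,1]$ be a smooth cutoff on scale $r$, equal to one when $|z'|,|z''|\in[r/2,2r]$ and supported where $|z'|,|z''|\in[r/4,4r]$. The process $\Theta(Z',Z'')\ln((\ell^2+|V|^2)/r^2)$ starts from zero and is bounded above by an absolute constant. Its drift is
\[
4\Theta\,\eps\,q_\ell(V)+O\big(\eps\,r^{-1}|V|^{-1}1_{\{|V|\le8r\}}\big).
\]
By (\ref{clock}) with $l=8r2^{-j}$, $j\ge0$, the expected integral of the remainder is $\lesssim\lambda$. This proves the first bound in (\ref{green}). The second follows because $\eps\ge\eps'\ge|\theta_s(X'_s)-\theta_s(X_s)|^2/2\ge\kappa^2r^2/8$ on ${\cal A}$.
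\eop

It is essential that (\ref{green}) is uniform in $\ell$, since we shall use scales smaller than any power of $r$.

Fix a smooth, radially nonincreasing function $\bar\chi$, equal to one for $|z|\le1$ and to zero for $|z|\ge2$. Put $\chi_r(z)=\bar\chi(z/r)-\bar\chi(2z/r)$ and $\Xi=\chi_r(Z')\chi_r(Z'')$, so that $0\le\Xi\le1_{\cal A}$. Let $g_\ell(v)=(2\pi\ell^2)^{-1}e^{-|v|^2/2\ell^2}$. For a family of processes $H=(H^t_s)$ indexed by a terminal time $t$, and for $0\le\tau\le t_0$, write
\[
\br{H}_\tau=\int_{t_0}^TE\big[\Xi_{t-\tau}H^t_{t-\tau}\big]dt .
\]

\st{Lemma 4.} {\it Let $\ell\le2r$ and $0\le\tau'<\tau\le t_0$. For each $t$ let $Y^t$ be a bounded nonnegative continuous submartingale on $[t-\tau,t-\tau']$ with martingale part $\int\xi'\cdot dX'+\int\xi''\cdot dX''$. Suppose that for a deterministic function $y$
\[
Y^t_s\le y(t-s)(1+|V_s|/\ell),\qquad|\xi'_s|+|\xi''_s|\le y(t-s)/\ell .
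\]
Then $\br{Yg_\ell(V)}_\tau-\br{Yg_\ell(V)}_{\tau'}\lesssim\lambda\ell^{-2}\int_{\tau'}^\tau y(s)ds$.}

\pf As a function of $(Z',Z'')$, the product $\Xi g_\ell(V)$ has derivatives of order $i\le2$ bounded by $C1_{\cal A}\ell^{-i}(1+|V|/\ell)^ig_\ell(V)$. Apply It\^o's formula to $Y^t\Xi g_\ell(V)$ and discard the nonnegative term coming from the increasing part of $Y^t$. The remaining drift is bounded in absolute value by $C\ell^{-2}y(t-s)1_{\cal A}\eps q_\ell(V)$. Now integrate over $t$ and use (\ref{green}).
\eop

Let $P_\tau$ denote the planar Brownian semigroup. For $p\in\{0,10\}$ we consider real Borel functions $f_t(x)$ satisfying

\medskip\noindent
(F$_p$) {\it $|f|\le1$ and $|f_t(x)-f_t(y)|\le\eta_p(|\theta_t(x)-\theta_t(y)|)$ for $|x-y|\le1$, where $\eta_p(s)=s\ln^{-p}(4/s)$.}

\medskip\noindent
The coordinates of $\theta$ satisfy (F$_0$). The next result is the main estimate of this section.

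\st{Proposition 1.} {\it Let $f$ satisfy (F$_p$). Put $\tau_r=r^{2/3}$, $m_s=E[\chi_r(Z'_s)|X]$ and $G_r^t=P_{\tau_r}|\nabla P_{\tau_r}f_t|$. Then for small $r$
\begin{equation}\label{main}
\int_{t_0}^TE\big[m_{t-2\tau_r}^2G_r^t(X_{t-2\tau_r})\big]dt\lesssim
\begin{cases}\lambda^2&\mbox{if }p=0,\\ \lambda^{-7/3}&\mbox{if }p=10.\end{cases}
\end{equation}}

\pf Inside $\br{\cdot}_\tau$ we write $w=\nabla P_\tau f_t(X')$, and $g_\ell$ and its derivatives are evaluated at $V$. Let $n$ be a unit vector with $w=|w|n$, and let $n^\perp$ be its rotation by a right angle. Recall that $|\nabla P_\tau f_t|\le\tau^{-1/2}$ and $|\nabla^2P_\tau f_t|\lesssim\tau^{-1}$. For $\ell\le r$ and $\ell^2\le\tau\le t_0$ put
\[
F(\tau,\ell)=\br{|w|\,\ell g_\ell}_\tau,\qquad B=\frac{\sqrt\tau}\ell,\qquad
{\cal E}(B)=\lambda\big(r^{-1}\lambda^{-p}+B+B^{-2}r^{-2}\big).
\]
We show that $F$ can hardly decrease when $\tau$ and $\ell$ decrease, and that it is small at some fine scale.

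\smallskip
{\it Step 1: change of $\tau$.} Let $\ell^2\le\tau'<\tau\le4\tau'$. Apply Lemma 4 to the martingale $\ell P_{t-\tau'-s}|\nabla P_{\tau'}f_t|(X'_s)$, with $y=C\ell/\sqrt{\tau'}$. Together with Jensen's inequality this gives
\begin{equation}\label{s1}
F(\tau,\ell)\le\br{P_{\tau-\tau'}|\nabla P_{\tau'}f_t|(X')\,\ell g_\ell}_\tau\le F(\tau',\ell)+C\lambda B .
\end{equation}

{\it Step 2: $V$ is almost orthogonal to $w$.} For $\kappa r/2\le s\le\sqrt2$ we have $\eta_p(s)\lesssim s^2r^{-1}\lambda^{-p}$. Comparing $X'$ and $X''$ with $X$, we obtain on ${\cal A}$
\[
|f_t(X'_t)-f_t(X''_t)|\lesssim\eps_t\,r^{-1}\lambda^{-p}.
\]
The left side is the terminal value of the submartingale $Y^t_s=|P_{t-s}f_t(X'_s)-P_{t-s}f_t(X''_s)|$. Use Lemma 4 with $2\ell$ in place of $\ell$, $\tau'=0$ and $y(s)=4\ell s^{-1/2}$. By (\ref{green}) we get $\br{Yg_{2\ell}}_\tau\lesssim\lambda(r^{-1}\lambda^{-p}+B)$. At time $t-\tau$ Taylor's formula gives $|w\cdot V|\le Y+C|V|^2/\tau$. Using the second bound in (\ref{green}) we conclude that
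\begin{equation}\label{s2}
\br{|w|\,\ell^{-1}(V\cdot n)^2g_\ell}_\tau\lesssim\br{|w\cdot V|g_{2\ell}}_\tau\lesssim{\cal E}(B).
\end{equation}

{\it Step 3: positivity.} Let $R$ be a bounded Borel vector field. Since $X'$ and $X''$ are conditionally independent with the same law, at each time we have
\begin{equation}\label{pos}
E\big[\Xi\,R(X')^T\nabla^2g_\ell(V)R(X'')\big]
=-\int\frac{e^{-\ell^2|\xi|^2/2}}{(2\pi)^2}\,E\Big|E\big[\chi_r(Z')\,\xi\cdot R(X')e^{i\xi\cdot X'}\big|X\big]\Big|^2d\xi\le0 .
\end{equation}
We take $R=|w|^{1/2}n^\perp$ and $R=(\tau^{-1/2}-|w|)^{1/2}e_j$, $j=1,2$. As functions of $w$, these fields satisfy $|R(w)|\,|R(w)-R(\tilde w)|\lesssim|w-\tilde w|$. For the first field this is checked separately for $|w-\tilde w|\le|w|/2$ and in the opposite case. For the others it follows from $\sqrt a\,|\sqrt a-\sqrt{a'}|\le|a-a'|$. Replacing $R(X'')$ by $R(X')$ in (\ref{pos}) therefore costs at most $CE[\Xi|V|\,|\nabla^2g_\ell|]/\tau$. By (\ref{green}) we obtain the upper bounds
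\begin{equation}\label{s3}
\br{|w|\,\ell^3\partial^2_{n^\perp}g_\ell}_\tau\lesssim\lambda B^{-2}r^{-2},\qquad
\br{(\tau^{-1/2}-|w|)\,\ell^3\Delta g_\ell}_\tau\lesssim\lambda B^{-2}r^{-2}.
\end{equation}
Put $\Gamma(\ell)=-\int_0^TE[\Xi\,\ell^2\Delta g_\ell(V)]ds$. By (\ref{pos}) with $R=e_j$, each time $s$ makes a nonnegative contribution to $\Gamma(\ell)$. Since $\ell^2\Delta g_\ell=\ell\partial_\ell g_\ell$, the second bound in (\ref{green}) gives
\begin{equation}\label{gam}
\int_0^r\Gamma(\ell)\frac{d\ell}\ell\lesssim\lambda r^{-2}.
\end{equation}

{\it Step 4: change of $\ell$.} Direct differentiation gives
\[
\ell\partial_\ell(\ell g_\ell)=\ell^{-1}(V\cdot n)^2g_\ell+\ell^3\partial^2_{n^\perp}g_\ell,\qquad
\ell g_\ell=\ell\partial_\ell(\ell g_\ell)-\ell^3\Delta g_\ell .
\]
Multiply by $|w|$ and apply (\ref{s2}) and (\ref{s3}). We obtain
\begin{equation}\label{s4}
\ell\,\partial_\ell F(\tau,\ell)\le C{\cal E}(B),\qquad F(\tau,\ell)\le C{\cal E}(B)+\Gamma(\ell)/B .
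\end{equation}

{\it Step 5: choice of scales.} Let $N=\lambda$ if $p=0$ and $N=\lambda^{20/3}$ if $p=10$. Put $B_1=r^{-2/3}$ and $B_2=1/(r\sqrt N)$. For $B_1\le B\le B_2$ we have ${\cal E}(B)\lesssim\lambda^{1-p}/r+\lambda B$. By (\ref{gam}) there is $\ell_*\in[e^{-N}r^2,r^2]$ with $\Gamma(\ell_*)\lesssim\lambda/(r^2N)$. Let $\tau_*=B_2^2\ell_*^2$.

We first pass from $(\tau_r,r)$ to $(\tau_*,\sqrt{\tau_*}/B_1)$ in $O(N)$ steps. In each step we divide $\ell$ by a factor at most $2$, using the first bound in (\ref{s4}), and then restore $B=B_1$, using (\ref{s1}). Each step costs $\lesssim\lambda^{1-p}/r$. Next we keep $\tau=\tau_*$ and decrease $\ell$ to $\ell_*$. This costs
\[
C\int_{B_1}^{B_2}{\cal E}(B)\frac{dB}B\lesssim N\lambda^{1-p}/r+\lambda B_2 .
\]
At $(\tau_*,\ell_*)$ we use the second bound in (\ref{s4}). Altogether
\[
rF(\tau_r,r)\lesssim N\lambda^{1-p}+\lambda rB_2+\frac\lambda{rB_2N}\lesssim N\lambda^{1-p}+\lambda N^{-1/2},
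\]
which is of the order stated in (\ref{main}).

On ${\cal A}$ we have $rg_r(V)\ge c/r$. So the second inequality in (\ref{s1}), with $\tau=2\tau_r$ and $\tau'=\tau_r$, gives $\br{G_r^t(X')}_{2\tau_r}\lesssim rF(\tau_r,r)+\lambda r^{1/3}$. Replacing $G_r^t(X')$ by $G_r^t(X)$ costs $\lesssim r/\tau_r=r^{1/3}$. Finally $E[\Xi|X]=m^2$.
\eop

\st{Theorem 2.} {\it Assume (Turn). If (\ref{pl}) has a strong solution on $[0,T]$ for some initial point, then the following hold.

(a) For almost every $(t,x)\in[0,T]\times R^2$
\begin{equation}\label{reg}
\liminf_{\ell\to0}\frac1{\ell^2\ln^8(1/\ell)}\int_{B(x,\ell)}|\nabla P_{\ell^2}\theta_t(y)|dy<\infty .
\end{equation}

(b) If $f$ satisfies (F$_{10}$), then $f_t$ is almost everywhere constant for almost every $t\le T$.}

\pf Let $\chi$ be either $\chi_r$ or $1-\bar\chi(\cdot/r)$. Apply It\^o's formula to $(\chi(Z'_s)-\chi(Z'_{t-\tau}))^2$ and use (\ref{clock}). For $0\le\tau'<\tau\le t_0$ we get
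\begin{equation}\label{slow}
\int_{t_0}^TE|\chi(Z'_{t-\tau'})-\chi(Z'_{t-\tau})|^2dt\lesssim\lambda\tau .
\end{equation}
Since $\eps'\ge\delta$, (\ref{clock}) also shows that $Z'_t\ne0$ a.s.\ for almost every $t$. Below $r=2^{-j}$, so that $\lambda$ is proportional to $j$.

(a) Summing (\ref{main}) over the coordinates of $\theta$, we may use it with $p=0$ and $G^t_r=P_{\tau_r}|\nabla P_{\tau_r}\theta_t|$. Let $H^t_j$ be the event $\{G_r^t(X_{t-2\tau_r})>j^5\}$. It depends on $X$ only. By (\ref{main}), (\ref{slow}) and the Cauchy--Schwarz inequality,
\[
\int_{t_0}^TE[\chi_r(Z'_t)1_{H^t_j}]dt\lesssim j^{-3/2}.
\]
We have $\sum_{j\ge j_0}\chi_{2^{-j}}(z)=1$ for $0<|z|\le2^{-j_0}$. Hence
\[
\int_{t_0}^TP\Big\{\bigcap_{j\ge j_0}H^t_j\Big\}dt\lesssim j_0^{-1/2}+\int_0^TP\{|Z'_t|>2^{-j_0}\}dt .
\]
The left side does not depend on $\delta$ and is nondecreasing in $j_0$. By (\ref{stab}) it must vanish. So for almost every $t$, almost surely $G^t_r(X_{t-2\tau_r})\le j^5$ for infinitely many $j$.

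By the Borel--Cantelli lemma $|X_t-X_{t-2\tau_r}|^2\le5\tau_r\ln j$ for all large $j$. The kernel of $P_{\tau_r}$ centred at $X_{t-2\tau_r}$ is then at least $j^{-3}/(2\pi\tau_r)$ on $B(X_t,\sqrt{\tau_r})$. Thus (\ref{reg}) holds almost surely at $x=X_t$. Since $X_t$ has a positive density and $t_0$ is arbitrary, (a) follows.

(b) Let $s_0=t_0/2$ and $t\ge t_0$. The process $w^t_s=\nabla P_{t-s}f_t(X_s)$ is a continuous martingale on $[s_0,t)$. Let $M^t$ be its component in the direction of $w^t_{s_0}$, stopped on first reaching zero, with $M^t=0$ if $w^t_{s_0}=0$. This is a martingale of the joint filtration which depends on $X$ only. It satisfies
\[
0\le M^t_s\le|w^t_s|,\qquad EM^t_s=E|w^t_{s_0}|\lesssim1,\qquad E(M^t_{t-\tau})^2\lesssim\tau^{-1/2}.
\]
Put $A(\chi,\tau)=\int_{t_0}^TE[M^t_{t-\tau}\chi(Z'_{t-\tau})]dt$. By Jensen's inequality $M^t_{t-2\tau_r}\le G^t_r(X_{t-2\tau_r})$. So (\ref{main}) with $p=10$ and the Cauchy--Schwarz inequality give
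\begin{equation}\label{a1}
A(\chi_r,2\tau_r)=\int_{t_0}^TE[M^t_{t-2\tau_r}m_{t-2\tau_r}]dt\lesssim\lambda^{-7/6}.
\end{equation}
For $\tau/2\le\tau'<\tau$, the martingale property and (\ref{slow}) give
\[
|A(\chi,\tau')-A(\chi,\tau)|=\Big|\int_{t_0}^TE\big[M^t_{t-\tau'}\big(\chi(Z'_{t-\tau'})-\chi(Z'_{t-\tau})\big)\big]dt\Big|\lesssim\lambda^{1/2}\tau^{1/4}.
\]
Summing a geometric series, for both choices of $\chi$ we obtain
\begin{equation}\label{a2}
|A(\chi,\tau)-A(\chi,2\tau_r)|\lesssim\lambda^{1/2}r^{1/6}\qquad\mbox{for }0<\tau\le2\tau_r .
\end{equation}

Take $r_1=2^{-j_1}<r_0=2^{-j_0}$ and insert the partition of unity
\[
1=\big(1-\bar\chi(\cdot/r_0)\big)+\sum_{j_0\le j\le j_1}\chi_{2^{-j}}+\bar\chi(2\,\cdot/r_1)
\]
into $A(1,2\tau_{r_1})$. For the first term use (\ref{a2}) and $M^t_{t-\tau}\le\tau^{-1/2}$. For the sum use (\ref{a1}) and (\ref{a2}). For the last term use the same bound on $M^t$, (\ref{clock}) and $\eps'\ge\delta$. The result is
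\[
\int_{t_0}^TE|w^t_{s_0}|dt\lesssim r_0^{-1/3}\int_0^TP\{|Z'_s|>r_0\}ds+\sum_{j\ge j_0}j^{-7/6}+\delta^{-1}r_1^{5/3}\ln\frac1{r_1}.
\]
Let $r_1\to0$, then $\delta\to0$ using (\ref{stab}), and then $j_0\to\infty$. The left side is therefore zero. Since $X_{s_0}$ has a positive density, $P_{t-s_0}f_t$ is constant for almost every $t\ge t_0$. The Brownian semigroup is injective on $L^\infty$ and $t_0$ is arbitrary, so (b) follows.
\eop

\st{Remark 1.} {\it In Example 2 take the smooth map $\varphi(a)=(a/2,\sqrt{1-a^2/4})$. Then (\ref{reg}) holds for the control $u$ itself. This excludes even a control which depends on one coordinate only, such as a small multiple of $\sum_{k\ge0}2^{-\beta k}\cos(2^kx_1)$ with $0<\beta<1$. Indeed, the functions $\ell^{1-\beta}\nabla P_{\ell^2}u(x+\ell\,\cdot)$ form a locally precompact family whose limits are nonzero and analytic. If the $x$-dependent coordinates are removed from Example 2, then for $\beta\ge1/2$ the same control has a strong solution by the one dimensional argument of \cite{YW}. So (Turn) cannot be omitted.}

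\medskip
We now return to the long run functionals.

\st{Corollary 2.} {\it For each $\beta\in(0,1)$ there is a model with $d=2$, $U=[-1,1]$, $b=0$, $\sigma\sigma^T=I$ and $c(x,a)=a\cos x_1$, where $\sigma$ is smooth and periodic in $x$ and $\beta$-H\"older in $a$, with the following properties.

(a) If a Borel control $u_t(x)$ has a strong solution on $[0,\infty)$, then $u_t$ is almost everywhere constant for almost every $t$. Consequently $J_x(u)=0$ and $I^\alpha_x(u)\le0$ for $\alpha<0$.

(b) For $u^*(x)={\rm sign}\cos x_1$ and every $h>0$ we have $J^h_x(u^*)=2/\pi$, and no adapted control has a larger average reward. Moreover $\inf_{m\ge1}I_x^{\alpha,2^{-m}}(u^*)>0$ for $\alpha<0$.

(c) If a time independent Markov control is not almost everywhere constant, then no sequence $X^{(h_n)}$ with $h_n\to0$ converges in probability.}

\pf By Assouad's embedding theorem \cite{As} there is a map $\psi$ of $U$ into a Euclidean space with $C^{-1}|a-a'|^\beta\le|\psi(a)-\psi(a')|\le C|a-a'|^\beta$. Scale it so that $|\psi|\le1/2$, and take $\varphi=(\psi,\sqrt{1-|\psi|^2})$ in Example 2.

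(a) We have $|u_t(x)-u_t(y)|\le C|\theta_t(x)-\theta_t(y)|^{1/\beta}$. So a small multiple of $u$ satisfies (F$_{10}$), and Theorem 2(b) applies. Hence $u_t(X_t)$ equals a deterministic number $a_t$ for almost every $t$, and $Ec(X_t,a_t)=a_te^{-t/2}\cos x_1$. This gives $J_x(u)=0$. Jensen's inequality gives $I^\alpha_x(u)\le0$.

(b) Under any adapted control the state is a Brownian motion. We have $c(x,a)\le|\cos x_1|=c(x,u^*(x))$ and $E|\cos X^1_t|\to2/\pi$, which proves the first claim. Let $h=2^{-m}$, and let $S\in[0,1]$ be the discrete reward collected in one unit of time. Since $E\cos^2X^1_s\ge(1-e^{-2s})/2$, we have $ES\ge1/8$ from every initial point. By convexity $Ee^{\alpha S}\le1-(1-e^\alpha)/8$. The Markov property gives the second claim.

(c) Suppose that $X^{(h_n)}\to X$ in probability, and fix $s>0$. The states at the last sampling times before $s$ converge to $X_s$ in probability, and for large $n$ they have uniformly bounded densities. By Lusin's theorem the applied controls converge to $u(X_s)$ in probability. So $X$ is a strong solution on $[0,T]$, which contradicts Theorem 2(b).
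\eop

\st{Remark 2.} {\it The exponent one is the threshold. If $\varphi$ is Lipschitz, then Lipschitz approximations of $u^*$ have strong solutions and their average rewards tend to $2/\pi$. The gap in Corollary 2 concerns strong solutions only. The closed loop equation for $u^*$ has a weak solution, whose state is a Brownian motion and whose average reward is $2/\pi$. There is thus no conflict with \cite{St}, where the assumptions and conclusions concern laws.}

\section{CONCLUSIONS}

When the control enters only the drift of a nondegenerate diffusion, every Borel Markov control defines a process driven by the given noise. This fails far beyond the discontinuous case when the control enters the diffusion coefficient. Under (ND) and (Mod) with $d\ge3$, the Yamada--Watanabe condition is exactly what is needed for time discretization to converge pathwise for all controls with a given modulus. In the planar model of Corollary 2, Markov controls with strong solutions cannot use the state at all, although a discretized Markov control is optimal. We have not determined the exact logarithmic threshold in Theorem 1 for $d=2$. We do not claim that the exponents $8$ and $10$ in Theorem 2 are optimal, and that theorem is proved only for equations of the form (\ref{pl}).

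\end{document}
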